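# Family Constraining by Thresholds Can Be Robustly Turing Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive constraining, the constraining operator is often chosen by comparing the current iterate with thresholds. For several classes of contracting and averaging systems, a generic choice of thresholds is known to force convergence to a cycle. We show that this fails for constrained solvers of underdetermined linear systems. For every Turing machine we construct a rule that thresholds the image after each unrelaxed Kaczmarz sweep and then freezes some pixels at one of two grey levels. If the machine halts, the iteration terminates. Otherwise it has infinitely many accumulation points. This holds on a whole neighborhood in the space of thresholds, grey levels, data and initial points. The system matrix is a fixed $26\times42$ zero–one matrix padded with zero columns, and it is not perturbed. The method also works for stochastic matrices with perturbed switching thresholds. It shows that the timeout rule in Chazelle's periodicity theorem for diffusive influence systems, expected to be unnecessary, cannot be removed.

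## 1 Introduction

A family-constrained algorithm alternates an algorithmic operator $Q:R^n\to R^n$ with constraining operators that change from step to step,
$$x^{k+1}=S_kQ(x^k),\qquad k\ge0. \tag{1}$$
Censor, Pantelimon and Popa [5] proved convergence of (1) for strictly nonexpansive operators, assuming a common fixed point and a monotonicity condition. Their aim was to adapt the constraints while the algorithm runs. In their motivating example, ghost particles are removed from a tomographic image by shrinking the intervals allowed for its pixels towards zero or one.

Such adaptation is commonly driven by threshold tests on the current iterate, as in selective smoothing [10], binary steering [4] and DART [2]. The operators that can be selected then need not have a common fixed point, and one has to allow for cycles. It is natural to hope that nothing worse occurs, except at special values of the thresholds. This is what the theorems recalled below give in neighboring settings.

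Our purpose is to show that no such theorem holds for general threshold rules in the setting of [5]. We take for $Q$ a Kaczmarz sweep and for the $S_k$ projections onto finitely many boxes, each of which contains a fixed point of $Q$. With a suitable rule, (1) simulates any given Turing machine, and it does so for *all* thresholds, grey levels, data and initial points in an open set. Aperiodic behavior and undecidability therefore survive a small random choice of these parameters.

The obstacle is that an unbounded computation in a bounded region needs comparisons of unbounded precision, while the threshold is only approximately known. We overcome it by letting the iteration *measure its own threshold*. An approximation of the threshold is kept in the null space of the system matrix, where it cancels the error of the comparisons. The corrected comparisons are accurate enough to read a stored copy of the digits of this approximation. From those digits the iteration builds a better approximation, and the process repeats.

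The rules are built for this purpose, and we make no claim about the particular rules of [2, 4, 10]. Arithmetic is exact, the matrices are not perturbed, and the perturbed parameters stay constant during a run.

In Section 2 we construct a register machine that calibrates itself. Section 3 presents the *threshold-constrained algorithm* (TCA) and realizes the machine with Kaczmarz's method. Section 4 realizes it with stochastic matrices.

### 1.1 Relation with previous work

A finite family of paracontractions with a common fixed point gives convergent iterates in any order of application [8]. Without a common fixed point, the closest results concern piecewise contractions. Generic asymptotic periodicity was proved by Bruin and Deane [3] for piecewise linear contractions of the complex plane, and by Nogueira, Pires and Rosales [14] on the interval. Gaivão and Pires [9] and Jain and Liverani [11] obtained versions in higher dimensions. These results need contracting branches, whereas a Kaczmarz sweep leaves the null space component unchanged.

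Branches with neutral directions were treated by Chazelle [6]. His *diffusive influence systems* are maps $x\mapsto P(x)x$, where the stochastic matrix $P(x)$ has positive diagonal and is constant on the cells of a hyperplane arrangement. Such systems can be Turing complete. By [6, Theorem 1.1], however, after a small random shift of the hyperplanes the orbit of any given point is almost surely attracted to a cycle. Two rules are imposed:

- The *agreement rule* fixes the link between two agents while they are very close to each other.
- The *timeout rule* prevents links from reappearing after absences of unbounded length.

The first rule is shown in [6] to be necessary. The second is described there as "probably unnecessary" [6, footnote 9]. Theorem 3 below shows that it is necessary too. For *Markov influence systems*, almost sure asymptotic periodicity is proved in [7] for irreducible systems and some larger families. Theorem 3 shows that it does not extend to all of them.

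Several ingredients of our construction are known. Stacks are encoded by real numbers in [12, 15]. Expanding dynamics is carried by ratios of shrinking coordinates in [13] and [6], and [6] represents signed quantities by pairs of agents. Correcting an estimate by one unit after each comparison is the principle of the tracking analog-to-digital converter. The new element is the loop in which calibration and memory sustain each other at ever higher precision. Noise injected at every step is a different model of perturbation (see [1]) and is not considered here.

## 2 A Self-Calibrating Register Machine

Our Turing machines have one tape with cells $1,2,\dots$ and symbols $0,1$. They start at cell $1$ on the zero tape, and a left move at cell $1$ leaves the head in place. Their halting problem is undecidable.

**Definition 1.** The *register machine* has twenty real registers $Z_i$ on three levels:

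- level 1 consists of four *scale registers*;
- level 2 consists of fourteen *lanes* and a register $w$;
- level 3 consists of the *reference* $v$.

The lanes and scale registers form two *stores*. Each store has seven lanes and two scale registers $s^+,s^-$. A constant $\pi_i$ is attached to each scale register and to $w$. There are also a real variable $u$, called the *probe*, and a constant *threshold* $t$.

There are three kinds of instruction. Assignments are simultaneous, and registers that are not named keep their values.

- $\mathrm{Feed}(i,c,F)$, where $i$ is on level 1 or 2, $c$ is $0$ or (if defined) $\pi_i$, and $F$ is a set of registers on the next level:
$$Z_i\leftarrow\tfrac12(Z_i+c),\qquad Z_j\leftarrow\tfrac12(Z_j+Z_i-c)\ \ (j\in F),\qquad u\leftarrow0 .$$
- $\mathrm{Test}(i)$, where $i$ is a lane: $u\leftarrow Z_i$ and $Z_i\leftarrow\frac12Z_i$.
- $\mathrm{Idle}$: $u\leftarrow0$.

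A *controller* is a finite automaton. Before each instruction it observes a sign, which is $+$ if $u+t-v>0$ and $-$ otherwise. Its state and this sign determine the instruction and its next state.

To *halve* $Z_i$ means to execute $\mathrm{Feed}(i,0,\emptyset)$. We identify signs with $\pm1$ and put $\gamma:=1/279$ and $\alpha:=2\gamma/3$. The controller does not know $t$, the $\pi_i$ or the initial contents of the registers. It relies only on the following condition.

**Condition 1.** We have $0.4\le t\le0.6$ and $|\pi_w-1|\le0.1$. Every scale register $s^\sigma$ satisfies $|\pi_{s^\sigma}+\sigma\gamma|\le\gamma/10$. Initially $|Z_i|\le2\gamma$ for all $i$.

We first turn a store into a stack. A *cell* is a list of seven signs, one for each lane. Given a cell, let $F^\sigma$ be the set of lanes whose sign is $\sigma$.

To *write* a cell, do the following for each of $\sigma=\pm$: halve $s^\sigma$, execute $\mathrm{Feed}(s^\sigma,\pi_{s^\sigma},\emptyset)$, halve $s^\sigma$ again, and execute $\mathrm{Feed}(s^\sigma,\pi_{s^\sigma},F^\sigma)$. Then halve every lane of the store.

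To *read* a cell, test each lane of the store and record the sign observed after each test. These signs are the result, and they define $F^\pm$. Then, for each $\sigma$, halve $s^\sigma$ three times and execute $\mathrm{Feed}(s^\sigma,0,F^\sigma)$.

A store is *clean* if its nine registers have absolute value at most $\alpha/10$.

**Lemma 1.** *Let the constants satisfy Condition 1. Suppose that $N\ge1$ cells are written into a clean store and that $N$ reads follow. Instructions that do not involve this store may be interleaved. If*
$$|t-v|\le\tfrac{\alpha}{2}\,16^{-N} \tag{2}$$
*during the reads, then they return the cells in reverse order and leave the store clean.*

*Proof.* Put $a^\sigma:=-\frac23\pi_{s^\sigma}$, so that $|a^\sigma-\sigma\alpha|\le\alpha/10$, and put $e^\sigma:=s^\sigma+a^\sigma$. A halving followed by a Feed with $c=\pi_{s^\sigma}$ maps $s^\sigma$ to $s^\sigma/4+\pi_{s^\sigma}/2$, and hence divides $e^\sigma$ by $4$. If $e^\sigma$ is the value at the start of a write, then just before the second Feed we have $s^\sigma-\pi_{s^\sigma}=a^\sigma+e^\sigma/8$. Thus a write acts by
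$$y\leftarrow\tfrac14\left(y+a^\sigma+\tfrac18e^\sigma\right)\ \ (y\in F^\sigma),\qquad e^\pm\leftarrow\tfrac1{16}e^\pm .$$

Fix a lane $y$ and list its signs as $\sigma_1,\dots,\sigma_N$, beginning with the last one written. Initially $|e^\sigma|\le1.2\alpha$. After the writes, the values $e_N^\sigma$ therefore satisfy $|e_N^\sigma|\le1.2\alpha16^{-N}$, and
$$\Big|y-\sum_{i=1}^N4^{-i}a^{\sigma_i}\Big|\le4^{-N}\Big(\frac{\alpha}{10}+\frac{1.2\alpha}{8}\sum_{j\ge0}4^{-j}\Big)=0.3\,\alpha4^{-N}.$$

A read acts by
$$y\leftarrow\tfrac14\left(y+\tfrac14s^\sigma\right)\ \ (y\in F^\sigma),\qquad s^\pm\leftarrow\tfrac1{16}s^\pm .$$
Suppose that the first $k-1$ reads were correct, where $1\le k\le N+1$. After them,
$$s^\sigma=16^{1-k}(-a^\sigma+e_N^\sigma),\qquad y=4^{1-k}\Big(\sum_{i=k}^N4^{-i}a^{\sigma_i}+f_k\Big), \tag{3}$$
where
$$|f_k|\le0.3\,\alpha4^{-N}+1.2\,\alpha16^{-N}\sum_{i\ge1}4^{-i}\le0.4\,\alpha4^{-N}.$$
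For $k\le N$ this gives
$$\sigma_ky\ge4^{1-2k}\alpha\Big(0.9-\frac{1.1}{3}-0.4\Big)=\frac{8\alpha}{15}16^{-k}>|t-v|.$$
So the next test of this lane returns $\sigma_k$, and all reads are correct by induction. Finally, (3) with $k=N+1$ gives $|y|\le0.4\alpha/16$ and $|s^\sigma|\le1.2\alpha/16$, so the store is clean. ∎

Inequality (2) charges one hexadecimal digit of accuracy for each cell. Such a digit takes only four of the seven signs of a cell. A store can therefore hold the digits needed to read it, with room left for a computation.

The program runs in *stages* $r=0,1,2,\dots$, each consisting of $2^{21}$ *rounds*. In stage $r$ it maintains a number $V\in(0,1)$ with $r+5$ hexadecimal digits, that is, a multiple of
$$\eta_r:=16^{-r-5}.$$
The five leading digits are kept by the controller, and the others in cells $1,\dots,r$. Cell $i$ contains digit $i+5$ of $V$, the $i$-th tape symbol of a given Turing machine $\mathcal M$, a flag for the head, and a *bottom flag*. The bottom flag is set exactly when the cell is written into an empty store, and it tells the controller when to stop reading. Between rounds the cells lie in the first store, with cell $1$ on top.

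**Algorithm 1.**

**Initialization:** Halve every register of both stores five times. Set $V=1/2$.

**Iterative step** (a round of stage $r$):

1. Execute Idle and record the observed sign $\sigma$. It is $+$ exactly when $t>v$.
2. Read the cells, if any, one by one from the first store and write them into the second. In the first round of a stage $r\ge1$, also write a new cell $r$, with digit $0$ and symbol $0$. It carries the head only if $r=1$.
3. Move the cells back to the first store. They pass in the order $r,\dots,1$. As they pass, replace $V$ by $V+\sigma\eta_r$ by propagating a carry, ending with the five leading digits. For each binary digit $\beta$ of the new $V$, least significant first, execute $\mathrm{Feed}(w,\beta\pi_w,\emptyset)$.
4. Execute $\mathrm{Feed}(w,0,\{v\})$.

In the second round of each stage $r\ge2$, also perform one step of $\mathcal M$. The scanned symbol and the state are updated in step 2. A right move is made in step 2 and a left move in step 3, by passing the head flag to the next cell encountered. Once $\mathcal M$ has halted, execute Idle forever.

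The head remains within the existing cells, since at most $r-1$ steps of $\mathcal M$ are made by the end of stage $r$. The controller stores the state of $\mathcal M$, five digits, one cell, a round counter, $\min\{r,2\}$ and boundedly many further bits. It is thus a finite automaton, computable from $\mathcal M$.

**Lemma 2.** *Under Condition 1, all reads of Algorithm 1 are correct and $V$ stays in $(0,1)$. At the start of every round of a stage $r\ge1$,*
$$|t-v|\le148\,\eta_r . \tag{4}$$

*Proof.* The stores are clean after the initialization, because $2\gamma/32\le\alpha/10$. The register $w$ is only averaged with $0$ or $\pi_w$, so $|w|\le\pi_w$ at all times. Put $\theta:=t/\pi_w\in[0.3,0.7]$. After $j$ rounds of stage $r$, let
$$d_j:=|\theta-V|/\eta_r,\qquad E_j:=|v/\pi_w-V|/\eta_r .$$

Consider the rounds up to the first incorrect read or overflow of $V$, if there is one. Step 3 replaces $w$ by $\pi_wV+\eta_rw$, with the new $V$. Step 4 averages $v$ with this value. Since $V$ changes by $\eta_r$ in a round,
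$$E_{j+1}\le\tfrac12(E_j+1)+\tfrac12=\tfrac12E_j+1,\qquad d_{j+1}\le d_j+1 .$$
If $E_j\le3<d_j$, then $t-v$ and $\theta-V$ have the same sign, and $d_{j+1}=d_j-1$. Hence $E_j\le3$ implies $d_{j+1}\le\max\{d_j-1,4\}$.

Suppose that $d_0,E_0\le2^L$ for an integer $L$ with $4\le L\le20$. Then $E_j\le2+(2^L-2)2^{-j}$, which is at most $3$ for $j\ge L$. It follows that
$$E_j\le2^L\quad\text{and}\quad d_j\le d_0+L\quad\text{for all }j. \tag{5}$$
Since $2^{21}\ge2^L+2L$, the stage ends with $E_j\le3$ and $d_j\le4$.

In stage $0$ we may take $L=20$. Appending a zero digit does not change $V$ and divides the unit by $16$. So in every later stage we may take $L=6$.

In stage $0$, (5) gives $|\theta-V|\le0.2+20\eta_0<0.3$. In later stages it gives $|\theta-V|\le70\eta_r<0.3$. These bounds apply to the real number $V+\sigma\eta_r$ before it is stored, so there is no first overflow.

For $r\ge1$, (5) also gives $|t-v|\le1.1(70+64)\eta_r$, which proves (4). The reference $v$ is constant during steps 1–3, each store holds at most $r$ cells, and $148\cdot16^{-5}<1/837=\alpha/2$. Thus (2) holds, and Lemma 1 excludes a first incorrect read. ∎

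We can now state the main result of this section.

**Theorem 1.** *Let Algorithm 1 be built from a Turing machine $\mathcal M$, and let Condition 1 hold. Then all registers stay in $[-2,2]$, and the $j$-th step of $\mathcal M$, if it exists, is performed within $O(j^2)$ instructions. If $\mathcal M$ halts, the register machine eventually executes only Idle. If $\mathcal M$ does not halt, the sequence of register vectors has infinitely many accumulation points.*

*Proof.* The instructions used keep the scale registers in $[-2\gamma,2\gamma]$, the lanes in $[-4\gamma,4\gamma]$, and $w,v$ in $[-1.1,1.1]$. By Lemma 2 the tape is handled correctly, and stage $r$ takes $O(r+1)$ instructions.

If $\mathcal M$ does not halt, stacks of every height $N$ are read. Fix $k\geq 1$ and let $N\to\infty$ in (3). The register $s^+$ of the first store has the accumulation value $-16^{1-k}a^+$, and these values are distinct for distinct $k$. Since the register vectors are bounded, the last assertion follows. ∎

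## 3 The Threshold-Constrained Algorithm (TCA)

Let $A$ be an $m\times n$ matrix with nonzero rows $a^1,\dots,a^m$, and let $b\in R^m$. The *Kaczmarz sweep* $Q$ projects orthogonally onto the hyperplanes $\langle a^j,x\rangle=b_j$, for $j=1,\dots,m$ in turn. It has the form $Q(x)=Tx+Rb$, where $T$ is the sweep for $b=0$. We use the following known fact ([5, Lemma 1]; see also [16]):
$$\operatorname{Fix}(Q)=LSS(A;b)+\Delta . \tag{6}$$
Here $LSS(A;b)$ is the set of least squares solutions, and the vector $\Delta$ is linear in $b$ and vanishes for consistent data. In particular, $\operatorname{Fix}(Q)$ is a translate of the null space $\mathcal N(A)$ by a vector that depends linearly on $b$.

Fix *grey levels* $\lambda^0,\lambda^1\in R^n$, *thresholds* $\tau\in R^n$ and a number $\rho>0$. A *pattern* $\varphi\in\{0,1,*\}^n$ defines a box whose $i$-th side is $\{\lambda_i^0\}$, $\{\lambda_i^1\}$ or $[-\rho,\rho]$, according as $\varphi_i$ is $0$, $1$ or $*$. Pixel $i$ is *frozen* in the first two cases and *free* in the third. Let $C_\varphi$ be the metric projection onto this box. A *rule* is a map $\Phi:\{0,1\}^n\to\{0,1,*\}^n$.

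**Algorithm 2. The Threshold-Constrained Algorithm (TCA)**

**Initialization:** Choose $x^0\in R^n$.

**Iterative step:** Compute $y^k=Q(x^k)$. Set $\chi_i^k=1$ if $y_i^k\ge\tau_i$, and $\chi_i^k=0$ otherwise. Then set
$$x^{k+1}=C_{\Phi(\chi^k)}(y^k).$$

This is the family-constrained algorithm of [5] with box constraints, where the box is chosen from the segmented image. All the operators $C_\varphi Q$ are strictly nonexpansive [5]. We write $\mathbf 1$ for the vector of ones.

**Theorem 2.** *There exist a $26\times42$ zero–one matrix $A_0$ and constants $\delta,\rho>0$ with the following property. From every Turing machine $\mathcal M$ one can compute an integer $n\ge42$ and a rule $\Phi$ such that, for the $26\times n$ matrix $A=[A_0\ \ 0]$ and all parameters with*
$$\big\|(b,x^0,\tau,\lambda^0,\lambda^1)-(0,0,\tfrac1{186}\mathbf 1,0,\mathbf 1)\big\|_\infty<\delta, \tag{7}$$
*the following statements hold.*

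*(a) The sequence $\{x^k\}$ generated by Algorithm 2 is bounded, and every box that $\Phi$ can select meets $LSS(A;b)+\Delta$.*

*(b) If $\mathcal M$ halts, then $\{x^k\}$ is eventually constant, with value in $LSS(A;b)+\Delta$.*

*(c) If $\mathcal M$ does not halt, then $\{x^k\}$ has infinitely many accumulation points. In particular, it converges neither to a point nor to a cycle.*

We first define $A_0$. Let $G_1,G_2,G_3$ be the three levels of registers, of sizes $4$, $15$ and $1$. Each register $i$ receives two pixels $p_i,q_i$, and there are two further pixels $g,h$. Put
$$z_i:=\tfrac12(q_i-p_i),\qquad D_l:=\sum_{i\in G_l}(p_i+q_i).$$
The rows of $A_0$ are the following linear forms, in this order:
$$D_3;\qquad h,\ \ D_2+h,\ \ D_3+h;\qquad p_i+q_i\ \ (i\in G_2);$$
$$g,\ \ D_1+g,\ \ D_2+g;\qquad p_i+q_i\ \ (i\in G_1).$$
The remaining $n-42$ pixels occur in no equation and are called *memory pixels*.

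**Lemma 3.** *For $i\in G_l$, the pixels $(p_i,q_i)$ of $Tx$ equal $(m_l-z_i,\ m_l+z_i)$, where*
$$m_1=0,\qquad m_2=\frac{D_1}{279},\qquad m_3=\frac{D_2}{93}, \tag{8}$$
*and $z_i,D_1,D_2$ are evaluated at $x$. The pixels $g$ and $h$ of $Tx$ are fixed multiples of $D_1$ and $D_2$, respectively.*

*Proof.* Every row has equal coefficients at $p_i$ and $q_i$, so no projection changes $z_i$. The first two projections make $D_3=h=0$. The third row has $31$ ones, and its projection sets $h=-D_2/31$. The fourth row has $3$ ones, and its projection adds $D_2/93$ to each of $p_v,q_v,h$. No later row involves these three pixels.

The next fifteen projections make $p_i+q_i=0$ on $G_2$. The following three set $g=0$, then set $g=-D_1/9$, and then add $D_1/(9\cdot31)$ to $g$ and to all pixels of $G_2$. The last four make $p_i+q_i=0$ on $G_1$. ∎

*Proof of Theorem 2.* The rule will freeze only memory pixels and pixels $q_i$. We first treat free pixels as unconstrained, and choose $\rho$ at the end.

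*Removing the data.* Call $\lambda^1_{q_i}$ the *home level* of $q_i$ for the two registers named $s^+$. For all other registers the home level is $\lambda^0_{q_i}$. The other grey level of $q_i$ is its *far level*.

The space $\mathcal N(A)$ is given by $g=h=0$ and $p_i=-q_i$. By (6) there is a unique $x^*\in\operatorname{Fix}(Q)$ whose pixels $q_i$ are at their home levels and whose memory pixels vanish. It depends linearly on $(b,\lambda^0,\lambda^1)$.

From now on we measure all pixels relative to $x^*$. Then $Q$ acts as $T$. Freezing $q_i$ at its home level sets it to $0$. Freezing it at its far level sets it to a constant $\hat\pi_i$, which is close to $-1$ for the registers $s^+$ and close to $1$ for the others.

Define
$$Z_i:=z_i/279\ \ (i\in G_1),\qquad Z_i:=z_i\ \ (i\in G_2),\qquad v:=93z_v ,$$
and obtain $\pi_i$ from $\hat\pi_i$ by the same scaling. Put $t:=93(\tau_{q_v}-\lambda^0_{q_v})$.

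At the center of (7) we have $t=1/2$, $\pi_w=1$ and $\pi_{s^\sigma}=-\sigma\gamma$, and every initial $Z_i$ is $0$ or $-\gamma$. Hence Condition 1 holds throughout (7), for some $\delta>0$ independent of $\mathcal M$. We also take $\delta<1/372$. Then a memory pixel is initially segmented as $0$, and after being frozen at $\lambda^\beta$ it is segmented as $\beta$.

*Executing the instructions.* Each $y^k$ has the form described in Lemma 3. Call it *ready*, with probe $u$, if $m_2=0$ and $m_3=-u/93$. In that case $q_v=(v-u)/93$. So this pixel is segmented as $0$ exactly when $u+t-v>0$, and the rule sees the sign that the controller needs.

Call an iteration *blank* if it freezes no $q_i$. By (8), after two initial blank iterations the image is ready with probe $0$. A blank iteration from a ready image executes Idle.

Freezing $q_i$ at a value $\hat c$, for $i\in G_l$, gives
$$z_i\leftarrow\tfrac12(z_i+\hat c-m_l),\qquad p_i+q_i=\hat c-z_i+m_l, \tag{9}$$
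with the old $z_i$ on the right-hand sides.

To execute $\mathrm{Test}(i)$ from a ready image, freeze $q_i$ at $0$ for one iteration. By (9), $z_i$ is halved, $D_1=0$, and $D_2$ is minus the old $z_i$. By (8), the next image is ready and its probe is the old $Z_i$.

To execute $\mathrm{Feed}(i,c,F)$ with $i\in G_l$, use three iterations.

1. Freeze $q_i$ at the value $\hat c\in\{0,\hat\pi_i\}$ that corresponds to $c$. Since $m_l=0$, this replaces $z_i$ by $(z_i+\hat c)/2$. After the next sweep, $m_{l+1}$ equals $(\hat c-z_i)/279$ if $l=1$ and $(\hat c-z_i)/93$ if $l=2$, with the old $z_i$.
2. Freeze $q_j$ at $0$ for all $j\in F$. By (9), $z_j$ becomes $(z_j-m_{l+1})/2$. After scaling, this is $Z_j\leftarrow(Z_j+Z_i-c)/2$. No pixel of $G_1$ was frozen, so $m_2=0$ after the next sweep.
3. Perform a blank iteration. The next image is ready with probe $0$.

No other register changes during these iterations.

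The choice of the next pattern needs only the segmented value of $q_v$ and finitely many bits of state. These bits record the state of the controller, the current instruction and the position within it, or within the two initial blank iterations. Encode them in the memory pixels, with the zero word for the start. The rule $\Phi$ reads this code, freezes the prescribed $q_i$, and freezes the memory pixels at the next code. On unused codes it leaves all pixels free. With this rule, Algorithm 2 runs Algorithm 1.

*Conclusion.* By Theorem 1, Lemma 3 and (9), all pixels are bounded by an absolute constant, also in the original coordinates. Moreover, the $q_i$ and the memory pixels can be prescribed arbitrarily on $\operatorname{Fix}(Q)$. So each pattern in the range of $\Phi$ is matched by a fixed point whose pixels are bounded by an absolute constant. Choose $\rho$ larger than both constants. Then free pixels are never clipped, and (a) holds.

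If $\mathcal M$ halts, the controller stays in one idle state and the memory code is constant. By Lemma 3, finitely many blank iterations make $g$, $h$ and all $p_i+q_i$ vanish. The iterate then lies in $x^*+\mathcal N(A)=\operatorname{Fix}(Q)$, which proves (b).

The registers are affine functions of the image, and they have the same values at $x^k$ and $y^k$. Hence (c) follows from Theorem 1 and boundedness. ∎

**Corollary 1.** *Consider the pairs $(A,\Phi)$ of Theorem 2.*

*(i) No algorithm decides, from $(A,\Phi)$, whether the TCA converges for all parameters in (7) or for none of them.*

*(ii) For one such pair and all parameters in (7), the number of distinct blocks of length $k$ in the sequence of selected boxes grows exponentially with $k$.*

*Proof.* An algorithm as in (i) would decide the halting problem. For (ii), let $\mathcal M$ count in binary forever. Over time its tape contains exponentially many different blocks of length $j$. Step 2 of Algorithm 1 spends a fixed number of iterations on each transferred cell, and the pixels frozen during a write determine the cell. So different tape blocks give different blocks of boxes, of a common length proportional to $j$. ∎

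**Remark 1.** Statement (a) is the assumption $\mathcal V_k^*\ne\emptyset$ of [5]. Thus any one of our boxes, used alone, gives a convergent algorithm. What is missing is the inclusion condition that [5] imposes between the boxes.

## 4 Constraining by Stochastic Matrices

Besides box projections, [5] considers smoothing by stochastic matrices. We now allow these matrices to be nonsymmetric and to be selected by thresholds, and we take $Q$ to be the identity:
$$x^{k+1}=P(x^k)x^k . \tag{10}$$
Here $P(x)$ is a nonnegative rational matrix with positive diagonal, determined by the outcomes of finitely many tests $\langle c^j,x\rangle\ge\tau_j$.

If all row sums equal one, (10) is a diffusive influence system [6], and its coordinates are the positions of *agents*. If all column sums equal one and $x^0$ is a probability vector, it is a Markov influence system [7]. We impose no timeout rule.

**Theorem 3.** *From every Turing machine $\mathcal M$ one can compute a system (10) of either kind, and an initial point, with the following property. For all sufficiently small, independent changes of the thresholds $\tau_j$, the orbit converges if $\mathcal M$ halts and has infinitely many accumulation points otherwise.*

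*In the diffusive case the initial point may also be changed slightly, and the distances between distinct agents have a positive lower bound that is uniform in time and in these changes.*

*Proof.* Take $\pi_w=1$ and $\pi_{s^\sigma}=-\sigma\gamma$, and start with all registers and the probe at zero. Our variables are the registers, the probe and finitely many signs that encode the state of the controller. Let $d$ be their number. Assign level 3 to the probe and level 1 to the signs. For a small rational $\varepsilon>0$, multiply each variable of level $l$ by $\varepsilon^l$, and call the resulting vector $\xi\in R^d$.

A transition of the machine is then a rational affine map $\xi\mapsto B\xi+f$. By Definition 1, each variable $i$ is of one of two types in this transition:

- *resting*: row $i$ and column $i$ of $B$ are those of the identity, and $f_i=0$;
- *active*: $B_{ii}\in\{0,\frac12\}$, $0\le B_{ij}\le\varepsilon$ for $j\ne i$, and $|f_i|\le\varepsilon$.

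The transition is selected by comparing the state variables with $0$, and $\xi_v-\xi_u$ with $\varepsilon^3/2$. If these thresholds change by at most $\varepsilon^3/10$, the state is still read correctly and $t\in[0.4,0.6]$. So Theorem 1 applies. It remains to realize each transition by a stochastic matrix. On unused state codes we take the identity.

*The diffusive case.* Use two anchor agents, which rest at $0$ and $1$, and two agents $(i,+)$, $(i,-)$ for each variable. Choose distinct rationals $\theta_{i,\sigma}$ within $1/100$ of $1/2$. The formula
$$x_{i,\sigma}=\theta_{i,\sigma}+\zeta_i+\sigma\xi_i$$
defines $\zeta$ and $\xi$ as affine functions of $x$. Initially $\zeta=0$.

The agents of a resting variable do not move. If $i$ is active, agent $(i,\sigma)$ gives weight $B_{ij}$ to $(j,\sigma)$ for every $j$, and an additional weight $1/8$ to each of $(i,+)$ and $(i,-)$. For small $\varepsilon$ these weights have a sum $W\le4/5$. Let $\Theta$ be the corresponding weighted sum of the numbers $\theta$. Give the anchor at $1$ the weight
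$$\omega:=\theta_{i,\sigma}+\sigma f_i-\Theta,$$
and give the anchor at $0$ the weight $1-W-\omega$. Both weights are positive, because
$$\Big|\omega-\frac{1-W}{2}\Big|\le\frac1{50}+\varepsilon<\frac1{10}\le\frac{1-W}{2}.$$

The resulting matrix is row stochastic with positive diagonal. It maps $\xi$ to $B\xi+f$, and it maps each active $\zeta_i$ to $\sum_jB_{ij}\zeta_j+\zeta_i/4$. In particular, $\|\zeta\|_\infty$ does not increase. Since $\xi=O(\varepsilon)$, the agents stay uniformly separated when $\varepsilon$ is small.

Now change the initial point slightly. Apply to all positions the increasing affine map of the line that returns the anchors to $0$ and $1$. This map commutes with row stochastic matrices, and its effect on the tests is a further small change of their thresholds. Condition 1 and the separation of the agents therefore persist. If $\mathcal M$ halts, then $\xi$ is eventually constant, and each $\zeta_i$ eventually rests or is divided by $4$ at every step. So the orbit converges.

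*The Markov case.* Use $2d$ states and put $x_{i,\sigma}=(1+\sigma\xi_i)/(2d)$. Define a symmetric matrix $K$ with unit row sums by
$$K_{ij}:=B_{ij}+B_{ji}\ \ (i\ne j),\qquad K_{ii}:=1-\sum_{j\ne i}K_{ij},$$
and, with the Kronecker symbol $\delta_{ij}$, set
$$P_{(i,\sigma),(j,\sigma')}:=\tfrac12\left(K_{ij}+\sigma\sigma'B_{ij}+\sigma f_i\delta_{ij}\right).$$
The column sums of $P$ equal one, and its entries with $i\ne j$ are nonnegative. A resting variable contributes an identity block. For an active variable we have $K_{ii}\ge1-2d\varepsilon>B_{ii}+|f_i|$ when $\varepsilon$ is small. Thus $P$ is nonnegative with positive diagonal. Finally,
$$\sum_{j,\sigma'}P_{(i,\sigma),(j,\sigma')}(1+\sigma'\xi_j)=1+\sigma(B\xi+f)_i ,$$
so $P$ realizes the transition. ∎

**Remark 2.** The perturbations in [6, 7] shift all thresholds by one common number, and they are covered by Theorem 3. The convention on the switching hyperplanes is immaterial. For a fixed initial point, only countably many points are reachable by products of our matrices, so only countably many shifts can produce a tie.

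**Corollary 2.** *There is a diffusive influence system without timeouts, with an open set of initial points from which no orbit approaches a cycle, for any sufficiently small shift of the hyperplanes. This remains true under the agreement rule of [6] with any sufficiently small agreement distance. Hence the timeout rule cannot be omitted from [6, Theorem 1.1].*

*Proof.* Apply Theorem 3 to a machine that does not halt. The agents stay uniformly separated, so the agreement rule is never invoked. ∎

In conclusion, a generic choice of thresholds cannot replace the common fixed point assumption in family constraining, even if cycles are accepted as limits. In all our examples the reference $v$ rests for longer and longer periods between two updates. This is the behavior that contracting branches and timeout rules exclude, and that the null space of an underdetermined system permits.
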